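# An Analysis of the Limits of Pruning in Winnow and Other DNF Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott suggested pruning the exponentially many terms that Winnow uses to learn DNF formulas. We bound how far any such pruning can go when examples are chosen by an adversary who sees the current hypothesis. Consider learning $K$-term DNF over $n$ attributes with at most $Kn^d$ mistakes, where $d>1$ is fixed and $3\lceil d\log n\rceil\le K\le 2^{n/8}$. The target has only $O(Kn)$ bits, but we prove that the hypotheses need $\Omega(Kn^2/\log n)$ bits in every representation. This is optimal up to a constant factor. It follows that every pruning rule must at some point keep $\Omega(Kn/\log n)$ terms, while a normalized Winnow can keep just $O(Kn)$ sampled terms. When $K$ is at least a large constant times $n$, the lower bound also holds with membership queries. Without such queries, we show that $\Omega(n^{2-3d/K})$ bits are needed even when $K$ is a fixed multiple of 3. The lower bounds use no complexity assumptions, and the upper bounds do not limit running time.

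**Keywords:** DNF, Winnow, pruning, hypothesis size, exact learning

## 1. Introduction

Tao and Scott (2004) reduced the cost of Chawla et al.'s (2004) Markov chain method for running Winnow (Littlestone, 1988) over all possible terms. Their algorithm never writes down its exponentially many weights. It keeps training examples and recomputes a weight from them when needed. Winnow makes $O(Kn)$ mistakes on a $K$-term target over $n$ attributes, so its hypothesis can be stored this way in $O(Kn^2)$ bits. This is $n$ times the length of the target formula. As future work, Tao and Scott proposed predicting with only the heavy terms, found by the Markov chain or by a genetic algorithm.

One might hope that a good pruning rule would keep about $K$ terms and so remove the extra factor of $n$. We show that this is impossible in the on-line setting, where an adversary who knows the current hypothesis picks the next example. The obstacle applies to every learner and every way of writing hypotheses.

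Let $T$ be the number of mistakes allowed, with $2K\le T\le 2^n$, and let $K\le 2^{n/8}$. Our main result is that, if $K\ge3\lceil\log(T/K)\rceil$, hypotheses need

$$\Omega\!\left(\frac{Kn^2}{\log(T/K)}\right)$$

bits, even for monotone targets. For $T\ge Kn^{1+\epsilon}$, with $\epsilon>0$ fixed, this matches the upper bound given by a method of Bshouty et al. (1996). To our knowledge, the best earlier lower bound for unrestricted representations was $\Omega(Kn)$, from counting the targets. We also give a bound for smaller $K$, whose exponent of $n$ approaches 2 for large constant $K$ and polynomial $T$. When $K$ is at least a large constant times $n$, we show that the displayed bound survives membership queries.

For pruning, the displayed bound means that $\Omega(Kn/\log(T/K))$ terms must be kept, however they are chosen and weighted. In the other direction, $64Kn$ terms sampled from the weights of a normalized Winnow preserve an $O(Kn)$ mistake bound. Thus the number of bits is determined up to a constant factor, and the number of terms up to a factor of $\log(T/K)$.

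Section 2 gives the model and reviews earlier work. Section 3 gives the upper bounds. Section 4 proves the lower bound, and Section 5 extends it to membership queries. We conclude in Section 6.

## 2. Related Work

### 2.1. Learning DNF Formulas with Small Hypotheses

Examples are vectors $x\in\{0,1\}^n$. Let $\Omega$ consist of the $3^n$ conjunctions of literals and one term that is never satisfied, so $N=|\Omega|\le4^n$. A *$K$-term DNF* is a disjunction of $K$ members of $\Omega$, with repetition allowed. It is *monotone* if it has no negated attributes. We write $\log$ for the base-2 logarithm.

We use Angluin's (1988) equivalence query model. A learner proposes hypotheses from a set $H$ of Boolean functions. This set may depend on $n$, $K$ and $T$, but not on the target $f$. Whenever the learner proposes $h\ne f$, an adversary who sees $h$ returns a *counterexample*, that is, an $x$ with $h(x)\ne f(x)$.

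We call the learner a *$(K,T)$-learner* if, for every $K$-term target and every adversary, with probability at least $1/2$ it proposes $f$ after at most $T$ counterexamples. Its *hypothesis size* and its number of counterexamples per term are

$$S=\log|H|\qquad\text{and}\qquad\rho=T/K.$$

A deterministic on-line algorithm with mistake bound $T$ is a $(K,T)$-learner, since we can feed it the counterexamples. If it keeps at most $b$ bits between trials, then $S\le b$. So lower bounds on $S$ also apply to the memory of deterministic algorithms. The model does not cover algorithms that hide a random hypothesis from the adversary.

A *vote of $s$ terms* predicts 1 if and only if $\sum_{i=1}^s v_iP_i(x)\ge\theta$, where $P_i\in\Omega$ and the $v_i$ and $\theta$ are arbitrary reals. Pruning Winnow to $s$ terms gives such a vote, even if the weights and threshold are then retuned. In a *grouped vote*, the $s$ terms are first split into groups, and each group votes through its disjunction.

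### 2.2. Earlier Bounds on Hypothesis Size

Angluin (1990) introduced approximate fingerprints and used them to show that polynomial-size DNF hypotheses cannot learn DNF with polynomially many counterexamples. Hellerstein et al. (2012) gave a quantitative trade-off for DNF hypotheses, and Hellerstein and Raghavan (2005) studied such hypotheses with membership queries. These results depend on the hypothesis being a DNF formula. Bshouty et al. (1996) showed that majority votes of DNF formulas do suffice at polynomial size.

Razborov and Sherstov (2010) showed that a *fixed* feature set must be exponentially large if linear thresholds over it are to express all polynomial-size DNF. This does not restrict a learner that changes its features, as pruning does and as the Winnow-based algorithm of Alman et al. (2025) does. Kol et al. (2017) obtained memory lower bounds for DNF from sparse parities. Their bounds apply even to random examples, but they are only slightly superlinear in $n$ for linear-size formulas.

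Our proofs borrow several ideas. The adversary is a blockwise form of Angluin's. The hard targets perform the standard randomized equality test of communication complexity (Kushilevitz and Nisan, 1997). The closest construction is that of Liberty et al. (2016), who used an encoding argument with conjunctions to prove that sampling is an essentially optimal way to sketch itemset frequencies. Their sketch is required to preserve the frequencies of a given database. A learner has no such requirement, so we must force it to store far more information than its target contains.

## 3. Pruning by Sampling

### 3.1. Bshouty et al.'s Solution

The following bound comes from the method of Bshouty et al. (1996). We include a proof because we need its dependence on $T$.

**THEOREM 1.** *Let $32Kn\le T\le2^n$. There is a deterministic $(K,T)$-learner whose hypotheses are majority votes of $r=O(n/\log(T/(Kn)))$ formulas, each a $K$-term DNF. Its hypothesis size is at most $2Knr$.*

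*Proof.* Put $\delta=2Kn/T\le1/16$ and $r=\lfloor4n/\log(1/\delta)\rfloor+1$. Let $V$ be the set of $K$-term formulas consistent with the counterexamples so far. Call a label *rare* at $x$ if at most a $\delta$ fraction of $V$ gives it to $x$. Each $x$ has at most one rare label.

Draw $r$ members of $V$ independently and uniformly. The probability that at least half of them give $x$ a rare label is at most

$$2^r\delta^{r/2}\le\delta^{r/4}<2^{-n}.$$

So some choice of $r$ formulas has a majority vote that never gives a rare label. Propose the first such vote. Every counterexample then removes more than a $\delta$ fraction of $V$. Initially $|V|\le4^{Kn}$, so there are at most $Kn\ln4/\delta\le T$ counterexamples. Finally, there are at most $4^{Knr}$ such votes. ∎

### 3.2. A Pruned Version of Winnow

Theorem 1 uses grouped votes. To obtain ordinary votes of terms, we use the usual normalized form of Winnow, whose threshold is proportional to the total weight. We then apply the standard device of sparsifying a vote by sampling (see, e.g., Hanneke et al., 2021).

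Given weights $w_P$, let $\pi(P)=w_P/\sum_Qw_Q$, and let $\pi(x)$ be the total probability of the terms satisfied by $x$. A list of $64Kn$ terms is *good* if the following hold for every $x$:

1. If $\pi(x)\ge1/(4K)$, then $x$ satisfies at least $8n$ terms of the list.
2. If $\pi(x)\le1/(64K)$, then $x$ satisfies fewer than $8n$ terms of the list.

**Table I.** Pruned Winnow

| Step | Action |
|---|---|
| 1 | Set $w_P=1$ for all $P\in\Omega$. |
| 2 | Choose a good list for the current weights. |
| 3 | Until a mistake occurs, predict 1 exactly when the example satisfies at least $8n$ terms of the list. |
| 4 | On a mistake at $x$, double the weight of every term of $\Omega$ satisfied by $x$ if $x$ is positive, and halve it if $x$ is negative. Return to Step 2. |

**THEOREM 2.** *A list of $64Kn$ independent samples from $\pi$ is good with probability at least $1-2^{-n}$. The algorithm in Table I makes at most $178Kn$ mistakes on any $K$-term DNF.*

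*Proof.* If $\pi(x)\ge1/(4K)$, the expected number of satisfied samples is at least $16n$. By the Chernoff bound, the number is below $8n$ with probability at most $e^{-2n}$. If $\pi(x)\le1/(64K)$, the expectation is at most $n$, and the number reaches $8n$ with probability at most $(e/8)^{8n}\le e^{-2n}$. A union bound gives the first claim, since $2^ne^{-2n}\le2^{-n}$.

Let $P_1,\dots,P_K$ be the target's terms, and put $\Phi=\frac1K\sum_i\ln\pi(P_i)$. Then $\Phi$ starts at $-\ln N$ and is never positive.

At a promotion, $\pi(x)<1/(4K)$. Some target weight doubles, none decreases, and the total weight is multiplied by $1+\pi(x)$. So $\Phi$ increases by at least $(\ln2-1/4)/K$.

At a demotion, $\pi(x)>1/(64K)$. No target weight changes, and the total weight is multiplied by $1-\pi(x)/2$. So $\Phi$ increases by at least $1/(128K)$.

Hence there are at most $128K\ln N\le178Kn$ mistakes. ∎

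If Step 2 takes the first good list, the algorithm is deterministic and its state is determined by its past mistakes. It then keeps $O(Kn^2)$ bits between trials. We do not claim that Step 2 can be done efficiently.

## 4. Lower Bounds on Hypothesis Size

We construct a labeling $g$ with a long description, together with a random $K$-term DNF that is very unlikely to disagree with $g$ at any one labeled example. An adversary can then answer according to $g$ for a long time. To stop it, the learner must propose a hypothesis that reproduces much of $g$.

### 4.1. The Adversary

A *membership query* asks for the value of $f$ at an example chosen by the learner. When these queries are allowed, $T$ bounds their number plus the number of counterexamples. The next lemma covers both models.

**LEMMA 3.** *Let $1\le B\le T$. Let $D_1,\dots,D_B$ be disjoint sets of examples, called blocks, and let $g$ be a labeling of their union. Let $F$ be a $K$-term DNF determined by independent random variables $\omega_1,\dots,\omega_B$. Suppose that, for each $u$ and each $x\in D_u$, the value $F(x)$ depends only on $\omega_u$ and*

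$$\Pr[F(x)\ne g(x)]\le\frac{B}{80T}.\tag{1}$$

*Then every $(K,T)$-learner has a hypothesis in $H$ that agrees with $g$ on at least $B/2$ entire blocks. This holds even if the learner is only required to learn the possible values of $F$. If $F(x)$ is nonrandom for every $x$ outside the blocks, it also holds with membership queries.*

*Proof.* Suppose that every $h\in H$ disagrees with $g$ in more than $B/2$ blocks. Put $L=\lceil4T/B\rceil\le5T/B$, and take $F$ as the target.

A *probe* of block $u$ is an evaluation of $F$ at a point of $D_u$, made either for a membership query or by the adversary below. It is *bad* if $F$ differs from $g$ at that point. A block is *live* if it has had fewer than $L$ probes and none was bad.

Given a hypothesis $h$, the adversary finds the first $x$ in a live block with $h(x)\ne g(x)$ and probes it. If the probe is not bad, then $x$ is a counterexample, and the adversary returns it. Otherwise it tries again. If no such $x$ remains, it *gives up* and thereafter answers in any valid way. We follow the interaction until the adversary gives up or $T+1$ queries have been answered.

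Say that a block *fails* if one of its first $L$ probes is bad. Fix $u$, the learner's coins, and all $\omega_v$ with $v\ne u$. The interaction then depends on $\omega_u$ only through the results of probes of block $u$. Run it with those results supplied by $g$, and list the first $L$ points probed in block $u$, or all of them if there are fewer. This list does not depend on $\omega_u$. The real interaction is identical to this run until the first bad probe of block $u$. So the block can fail only if $F$ differs from $g$ somewhere on the list. By (1), this has probability at most

$$\frac{LB}{80T}\le\frac1{16}.$$

By Markov's inequality, fewer than $B/4$ blocks fail with probability at least $3/4$. Assume this event occurs. Every probe that is not bad answers a query. A block that is not live and has not failed has received at least $L$ such probes. While at most $T$ queries have been answered, there are therefore at most $T/L\le B/4$ blocks of this kind.

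So fewer than $B/2$ blocks are not live, and the adversary never gives up. The learner thus succeeds with probability at most $1/4$ over its coins and $\omega_1,\dots,\omega_B$. Some fixed value of $\omega_1,\dots,\omega_B$ gives a target and an adversary against which it succeeds with probability at most $1/4$. This is a contradiction. ∎

**COROLLARY 4.** *Suppose that each value of a random variable $y$ specifies blocks, a labeling $g$ and a random formula $F$ as in Lemma 3, with the same $B$. Let $E\ge4$. Suppose that, for every function $h$ and every $U\subseteq\{1,\dots,B\}$,*

$$\Pr_y[\,h\text{ agrees with }g\text{ on }D_u\text{ for all }u\in U\,]\le2^{-E|U|}.\tag{2}$$

*Then every learner to which Lemma 3 applies for all $y$ has $S\ge BE/4$.*

*Proof.* For every $y$, Lemma 3 gives some $h\in H$ and some $U$ with $|U|\ge B/2$ for which the event in (2) occurs. A union bound gives $1\le|H|\,2^B\,2^{-EB/2}$. Therefore $S\ge B(E/2-1)\ge BE/4$. ∎

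### 4.2. A Family of Hard Formulas

We need an upper bound on the size of a set of strings that pairwise agree in many positions. Sharp results of this type are due to Ahlswede and Khachatrian (1998) and Frankl and Tokushige (1999). The following version has a short proof. Here $\mu$ is the uniform measure.

**LEMMA 5.** *Let $t$ be an integer and $A,A'\subseteq\{1,2,3\}^m$. If every string of $A$ agrees with every string of $A'$ in at least $t$ positions, then $\mu(A)\mu(A')\le4^{-t}$.*

*Proof.* The claim is trivial for $t\le0$. If $m=0$ and $t>0$, one of the sets is empty. We proceed by induction on $m$.

Let $A_i$ consist of the strings of $A$ that end in $i$, with that symbol deleted. Define $A'_j$ in the same way, and put $q_{ij}=4^t\mu(A_i)\mu(A'_j)$. By induction, $q_{ij}\le1$ for $i\ne j$, and $q_{ii}\le4$. We must show that $\sum_{i,j}q_{ij}\le9$.

This is clear if every $q_{ii}\le1$. Otherwise, by symmetry, assume $q_{11}=\lambda\in(1,4]$. For $i,j\in\{2,3\}$ we have $q_{ij}=q_{i1}q_{1j}/\lambda\le1/\lambda$. Hence

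$$\sum_{i,j}q_{ij}\le\lambda+4+\frac4\lambda\le9,$$

where the last step uses $(\lambda-1)(\lambda-4)\le0$. ∎

We can now prove the main theorem. We have not optimized its constants.

**THEOREM 6.** *Let $n\ge24$, $3\le K\le2^{n/8}$ and $\rho=T/K\ge2$. For every integer $k$ with $1\le k\le K/3$, every $(K,T)$-learner has*

$$S\ge10^{-6}\,\frac{Kn^2}{k\,\rho^{1/k}}.$$

*This holds even if the target is known to be monotone.*

*Proof.* Set

$$m=\lfloor n/6\rfloor,\qquad B=\Big\lfloor\frac K{3k}\Big\rfloor,\qquad\delta=\frac B{80T},\qquad t=\lceil m\delta^{1/k}\rceil.$$

Then $m\ge\max\{4,n/8\}$, $K/(6k)\le B\le\min\{T,2^m\}$ and $1\le t\le m$.

*The examples.* Give each $u\in\{1,\dots,B\}$ a distinct $m$-bit name. For $j\in\{1,\dots,m\}$ and $z\in\{1,2,3\}^m$, define the example $x(u,j,z)$ using three groups of attributes:

1. The $2m$ *block attributes* hold the name of $u$ followed by its complement.
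2. The $m$ *address attributes* are all 1, except that the $j$th is 0.
3. The $3m$ *symbol attributes* are indexed by pairs $(i,\sigma)$, and attribute $(i,\sigma)$ is 1 exactly when $z_i=\sigma$.

Any remaining attributes are 0.

*The labeling.* For each pair $(u,j)$, draw a string $y_{u,j}\in\{1,2,3\}^m$ uniformly and independently. Define

$$g(x(u,j,z))=\begin{cases}0&\text{if }z=y_{u,j},\\ 1&\text{if }z\text{ agrees with }y_{u,j}\text{ in fewer than }t\text{ positions.}\end{cases}$$

The two cases are disjoint because $t\le m$. Block $D_u$ consists of the examples $x(u,j,z)$ that fall into one of them.

*The formula.* Let $P(u,i,\sigma)$ be the conjunction of

- the $m$ block attributes that equal 1 for block $u$,
- the symbol attribute $(i,\sigma)$, and
- every address attribute $j$ for which $(y_{u,j})_i=\sigma$.

An example $x(u',j,z)$ has only one zero among its address attributes. So it satisfies $P(u,i,\sigma)$ if and only if

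$$u'=u,\qquad z_i=\sigma,\qquad (y_{u,j})_i\ne\sigma.$$

Thus the three terms $P(u,i,1),P(u,i,2),P(u,i,3)$ compare $z$ with $y_{u,j}$ at position $i$. The same three terms serve all $m$ values of $j$.

Let $\omega_u$ be a list of $k$ independent uniform positions in $\{1,\dots,m\}$, and put

$$F=\bigvee_{u=1}^B\ \bigvee_{i\in\omega_u}\ \bigvee_{\sigma=1}^3P(u,i,\sigma).$$

This is a monotone DNF with at most $3kB\le K$ terms. It is 1 at $x(u,j,z)$ exactly when $z$ differs from $y_{u,j}$ at some position in $\omega_u$. So $F$ is always correct on the negative examples of $g$. On each positive example it errs with probability at most $((t-1)/m)^k\le\delta$. The assumptions of Lemma 3 therefore hold for every $y=(y_{u,j})$.

*The count.* Fix a function $h$ and a pair $(u,j)$. Let $A$ be the set of values of $y_{u,j}$ for which $h$ agrees with $g$ on all labeled examples of the form $x(u,j,z)$. This set does not depend on the other strings.

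Take $z,z'\in A$. Since $z'\in A$, we have $h(x(u,j,z'))=0$. If $z'$ agreed with $z$ in fewer than $t$ positions, then $z\in A$ would force this value to be 1. So any two members of $A$ agree in at least $t$ positions, and Lemma 5 gives $\mu(A)\le2^{-t}$.

The strings $y_{u,j}$ are independent, so (2) holds with $E=tm\ge4$. Also $\delta\ge1/(480k\rho)$ and $(480k)^{1/k}\le480$. Corollary 4 now gives

$$S\ge\frac{Bm^2\delta^{1/k}}4\ge\frac14\cdot\frac K{6k}\cdot\frac{n^2}{64}\cdot\frac1{480\,\rho^{1/k}}\ge10^{-6}\frac{Kn^2}{k\,\rho^{1/k}}.\qquad∎$$

Taking $k=K/3$ shows that a constant number of target terms can already require nearly quadratic hypotheses.

**COROLLARY 7.** *Fix $d>1$ and a positive multiple $K$ of 3. Every $(K,Kn^d)$-learner has $S=\Omega(n^{2-3d/K})$.*

For comparison, these targets have $O(n)$ bits, and Theorem 2 gives $S=O(n^2)$.

### 4.3. How Many Terms Must Be Kept?

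**COROLLARY 8.** *Fix $\epsilon>0$ and let $n$ be sufficiently large. Suppose that $Kn^{1+\epsilon}\le T\le2^n$ and $3\lceil\log\rho\rceil\le K\le2^{n/8}$. Then, among $(K,T)$-learners:*

1. *The least hypothesis size is $\Theta(Kn^2/\log\rho)$.*
2. *The least $s$ for which grouped votes of $s$ terms suffice is $\Theta(Kn/\log\rho)$.*
3. *The least $s$ for which votes of $s$ terms suffice is $\Omega(Kn/\log\rho)$ and at most $64Kn$.*

*The three lower bounds need only $T\ge2K$ in place of $T\ge Kn^{1+\epsilon}$.*

*Proof.* Apply Theorem 6 with $k=\lceil\log\rho\rceil$, so that $\rho^{1/k}\le2$. This gives the lower bound in the first claim.

Next we count grouped votes of $s$ terms, which include ordinary votes. There are at most $4^{ns}$ lists of terms, and at most $2^s$ ways to cut a list into groups. Halfspaces in dimension at most $s$ have VC dimension at most $s+1$. By Sauer's lemma, they induce at most $(2^n+1)^{s+1}\le2^{4ns}$ labelings of the examples. So $S\le7ns$, which gives the other two lower bounds.

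Since $\rho\ge n^{1+\epsilon}$, we have $\log(T/(Kn))\ge\frac{\epsilon}{1+\epsilon}\log\rho$. Theorem 1 then gives the upper bounds in the first two claims. Theorem 2 gives the third, because $T\ge178Kn$ for large $n$. ∎

The lower bound holds whether terms are selected by weight, by a Markov chain or by a genetic algorithm. It also applies to storage. Suppose $K\le2^{n/8}$ and $K$ is at least a suitable constant times $\log n$. Then every deterministic algorithm with Winnow's $O(Kn)$ mistake bound must keep $\Omega(Kn^2/\log n)$ bits between trials. So storing the mistaken examples and recomputing weights from them is within a factor $O(\log n)$ of the best deterministic method.

## 5. An Extension to Membership Queries

Theorem 6 fails for monotone targets when membership queries are allowed, since these can then be learned with hypotheses of at most $K$ terms (Angluin, 1988). In our construction, the learner could discover $\omega_u$ by querying strings close to $y_{u,j}$.

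We prevent this by drawing the strings from an error-correcting code and making all malformed examples positive. Codes play a related role in the work of Raz et al. (1999) on Arthur–Merlin decision trees.

We use the existence of asymptotically good low-density parity-check codes (Gallager, 1963) in the following form. There are constants $\gamma>0$ and $\Delta$ such that, for every sufficiently large $m$, some binary linear code $\mathcal C\subseteq\{0,1\}^m$ has dimension and minimum distance at least $\gamma m$. Moreover, $\mathcal C$ is defined by at most $m$ parity checks, each on at most $\Delta$ positions.

**THEOREM 9.** *There are constants $C,c>0$ with the following property. If $n\ge C$, $Cn\le K\le2^{n/8}$ and $2K\le T\le2^n$, then every $(K,T)$-learner with membership queries has*

$$S\ge c\,\frac{Kn^2}{\log\rho}.$$

*Proof.* Let $m=\lfloor n/4\rfloor$, and take $\mathcal C$ as above. We use $m$ attributes for a block name, $m$ address attributes $a_1,\dots,a_m$, another $m-1$ attributes $b_1,\dots,b_{m-1}$, and $m$ attributes for a binary string $z$. At most four attributes remain.

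Put $b_0=0$ and $b_m=1$. Call an example *well formed* if $z\in\mathcal C$, the remaining attributes are 0, and

$$b_j-b_{j-1}=1-a_j\qquad(1\le j\le m).$$

These integer equations force exactly one $a_j$ to be 0, and they determine the $b_i$ from that $j$. So a well-formed example is specified by a name $u\in\{0,1\}^m$, an index $j$ and a codeword $z$. We again write it as $x(u,j,z)$.

Each parity check involves at most $\Delta$ attributes, and each equation involves at most three. So some DNF $F_0$ with at most $(2^\Delta+8)m+4$ terms is true exactly on the malformed examples. For large $C$, this is at most $K/2$ terms.

Let $k=\lceil C_1\log\rho\rceil$. Since $\rho\ge2$, we can choose the constant $C_1$, depending only on $\gamma$, so that

$$e^{\gamma k/2}\ge\max\{\rho,\,640k\}.$$

Since $\log\rho\le n$, a large enough $C$ ensures $4k\le K$. Put $B=\lfloor K/(4k)\rfloor$, so that $K/(8k)\le B\le\min\{T,2^m\}$, and select $B$ names.

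For each selected name $u$, let $D_u$ contain all the well-formed examples with that name. Draw the strings $y_{u,j}$ independently and uniformly from $\mathcal C$. Set $g(x(u,j,z))=1$ if $z\ne y_{u,j}$, and 0 otherwise.

For $\sigma\in\{0,1\}$, let $P(u,i,\sigma)$ require that the name is $u$, that $z_i=\sigma$, and that $a_j=1$ for every $j$ with $(y_{u,j})_i=\sigma$. With $\omega_u$ a list of $k$ independent uniform positions, define

$$F=F_0\vee\bigvee_{u}\ \bigvee_{i\in\omega_u}\ \bigvee_{\sigma\in\{0,1\}}P(u,i,\sigma).$$

This formula has at most $K/2+2kB\le K$ terms. It is 1 on malformed examples, and it is 0 on well-formed examples whose name was not selected. So it is nonrandom outside the blocks.

At $x(u,j,z)\in D_u$, the formula is 1 exactly when $z$ and $y_{u,j}$ differ at a position in $\omega_u$. Distinct codewords differ in at least $\gamma m$ positions. Hence

$$\Pr[F(x)\ne g(x)]\le e^{-\gamma k}\le\frac1{640k\rho}\le\frac B{80T}.$$

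Thus Lemma 3 applies with membership queries.

Finally, fix $h$ and $(u,j)$. At most one value of $y_{u,j}$ makes $h$ agree with $g$ on all the examples $x(u,j,z)$, because $y_{u,j}$ must be the unique codeword at which $h$ is 0. So (2) holds with $E=\gamma m^2$, which is at least 4 for large $C$. Corollary 4 gives

$$S\ge\frac{\gamma Km^2}{32k}\ge c\,\frac{Kn^2}{\log\rho}.\qquad∎$$

The upper bounds of Section 3 use no membership queries. So when $K\ge Cn$, all three claims of Corollary 8 remain true with such queries allowed.

## 6. Conclusions and Future Work

We determined, up to a constant factor, the hypothesis size needed to learn $K$-term DNF against an adversary who sees the hypothesis. In the range of Corollary 8 it is $\Theta(Kn^2/\log(T/K))$, and membership queries do not reduce it once $K\ge Cn$. With a polynomial number of mistakes per target term, pruning can bring a normalized Winnow down to $O(Kn)$ terms, but no rule can go below $\Omega(Kn/\log n)$.

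Three gaps remain. For ungrouped votes, and for the total memory of deterministic learners, our upper and lower bounds differ by a factor of $\log(T/K)$. For constant $K$, we do not know the exact exponent that should appear in Corollary 7. Our lower bounds also leave open whether a learner that hides its random choices from the adversary can use memory close to $Kn$ bits.
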